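\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\Cr}[1]{\mathcal C^{#1}_{\mathrm{rand}}}
\newcommand{\zi}{z_{\mathrm{in}}}
\newcommand{\zo}{z_{\mathrm{out}}}
\allowdisplaybreaks

\title{On the Complexity of Finding Stationary Points without Function Values:\\ Randomness Can Stop Helping in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for randomized algorithms that use only derivatives to find an $\eps$-stationary point of a non-convex function on $\R^d$, with $d$ fixed. Suppose the $p$-th derivative is $\beta_p$-H\"older, and let $\nu=p+\beta_p$. Deterministic algorithms need $\Theta(\eps^{-\nu/(\nu-1)})$ queries, and randomized ones are polynomially faster for $d\le2$. We show that for $d\ge3$ the randomized complexity is also $\Theta(\eps^{-\nu/(\nu-1)})$ whenever $\nu>d(d-1)/(d-2)^2$, and has the same exponent at equality. Hence randomness stops improving the exponent exactly at dimension three when $\nu\ge6$, and by dimension four for Lipschitz Hessians. For Lipschitz gradients we raise the lower bounds in dimensions three to six. In dimensions three and four the new bounds exceed the known upper bounds with function values, so function values give randomized algorithms a polynomial speedup there.
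\end{abstract}

\section{Introduction}

Fitting a nonlinear model usually means minimizing a smooth function that is not convex. What an algorithm can guarantee in this setting is a point where the gradient has norm below $\eps$. Many methods for this task, such as gradient descent with a fixed step, never evaluate the objective. We ask how much these derivative-only methods can gain from randomization.

Let the $p$-th derivative be $\beta_p$-H\"older and put $\nu:=p+\beta_p$. Zhou and Suzuki~\cite{ZS26}, extending the case $\nu=2$ of Chewi, Bubeck and Salim~\cite{CBS23}, settled dimension one. There the derivative-only complexity is $\Theta(\eps^{-\nu/(\nu-1)})$ for deterministic algorithms and $\Theta(\eps^{-1})$ for randomized ones. The deterministic rate is the same in every fixed dimension, and randomization still beats it in the plane~\cite{ZSS26}. For $\beta_p=1$, the advantage disappears when the dimension grows polynomially in $1/\eps$~\cite{CDHS20}. Locating the transition is an open problem of~\cite{ZS26}.

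Two recent papers treat $p=1$ and allow function values. Zhou, Liu and Suzuki~\cite{ZLS26} prove that gradient descent is optimal for $d\ge4+3/\beta_1$. For $\nu=2$, Ou, Paudice and Wang~\cite{OPW26} prove an $\widetilde\Omega(\eps^{-2})$ bound for $d\ge6$ and give faster algorithms for $d\le5$. These lower bounds apply to derivative-only methods, but do not exploit the absence of function values. For $p\ge2$, the only earlier randomized lower bound on $\R^d$ with $d$ fixed that we know from the literature is $\Omega(\eps^{-1})$. We therefore ask:
\begin{center}
\emph{In which \underline{dimension} does \underline{randomness} stop helping\\ an algorithm that sees \underline{only derivatives}?}
\end{center}

\paragraph{Our results.}
Theorem~\ref{thm:main} gives a lower bound for every $d\ge3$ and $\nu>1$. Table~\ref{tab:results} lists some cases. We draw three conclusions.

\begin{table}[ht]
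\centering\small
\caption{Exponents of $1/\eps$ for derivative-only algorithms. Starred bounds hold up to a factor $\eps^{o(1)}$. The other new bounds are tight up to a constant factor.}
\label{tab:results}
\begin{tabular}{@{}lllll@{}}
\toprule
 & & \multicolumn{2}{l}{Randomized lower bound} & \\
Smoothness & Dimension & Earlier & Theorem~\ref{thm:main} & Deterministic\\
\midrule
$\nu>6$ & $d\ge3$ & $1$ \cite{ZS26} & $\nu/(\nu-1)$ & $\nu/(\nu-1)$\\
$\nu=6$ & $d=3$ & $1$ \cite{ZS26} & $6/5^{\,*}$ & $6/5$\\
$\nu>3$ & $d\ge4$ & $1$ \cite{ZS26} & $\nu/(\nu-1)$ & $\nu/(\nu-1)$\\
$\nu=3$ & $d=4$ & $1$ \cite{ZS26} & $3/2^{\,*}$ & $3/2$\\
\midrule
$\nu=2$ & $d=3$ & $1.302\ldots$ \cite{OPW26} & $(\sqrt{33}-3)/2=1.372\ldots^{*}$ & $2$\\
$\nu=2$ & $d=4$ & $1.561\ldots$ \cite{OPW26} & $\sqrt7-1=1.645\ldots^{*}$ & $2$\\
$\nu=2$ & $d=5$ & $1.791\ldots$ \cite{OPW26} & $(\sqrt{265}-5)/6=1.879\ldots^{*}$ & $2$\\
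$\nu=2$ & $d=6$ & $2^{\,*}$ \cite{OPW26} & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{The transition is at dimension three when $\nu\ge6$.}
For these classes, randomness lowers the exponent if and only if $d\le2$. This answers the question of~\cite{ZS26} on randomness for Lipschitz $p$-th derivatives with $p\ge5$.

\item \textbf{Low dimensions suffice for less smooth functions.}
For Lipschitz Hessians, the exponent $3/2$ is optimal from dimension four on. For H\"older gradients, gradient descent is optimal among randomized gradient-only methods, up to a constant factor, whenever $d\ge3+3/\beta_1$. This includes Lipschitz gradients in dimension six.

\item \textbf{Function values help randomized algorithms in dimensions three and four.}
With function values and $\nu=2$, the exponents are at most $1.303$ and $1.605$~\cite{OPW26}. Without them, they are at least $1.372$ and $1.645$.
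\end{enumerate}

\paragraph{Techniques.}
Hiding a descending channel goes back to Vavasis~\cite{Vav93} and to Bubeck and Mikulincer~\cite{BM20}. Our recursion follows the plan of~\cite{ZLS26,OPW26}. A small hard instance sits on a lowered platform, so that its channel is shallow relative to its surroundings and can be thin, and the point where the channel leaves the platform is hidden. Our treatment of adaptive queries is a form of the shared-prefix argument of~\cite{Aar06,OPW26}.

A value query detects a platform anywhere inside it. The new step is to make the platform visible to derivative queries essentially only on its wall. We fill the background with idle copies of the small instance, whose derivatives agree with those of the lowered copy at most points. We then shift the wall at random, as is done with the hidden step of~\cite{CBS23,ZS26}. The cost of hiding a platform now depends on its surface area instead of its volume. To keep this area small, we fold the instance into a cube by rotating the direction of descent.

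\section{Preliminaries}

\paragraph{Function classes and stationarity.}
Fix $p\ge1$, a set $\mathcal I\subseteq\{1,\dots,p\}$ containing $p$, and exponents $\beta_r\in(0,1]$ for $r\in\mathcal I$. The class $\mathcal F_d$ consists of all $f\in C^p(\R^d)$ with $f(0)-\inf f\le1$ and
\[
\|\nabla^rf(x)-\nabla^rf(y)\|\le\|x-y\|^{\beta_r}\qquad(r\in\mathcal I,\ x,y\in\R^d).
\]
Tensors carry the Frobenius norm. Other norms, H\"older constants and initial gaps change our bounds only by factors independent of $\eps$. We call $x$ an $\eps$-stationary point if $\|\nabla f(x)\|<\eps$.

\paragraph{Oracle models.}
As in~\cite{ZS26}, we write $\cO^1_f=\nabla f$, $\cO^{1:p}_f=(\nabla f,\dots,\nabla^pf)$ and $\cO^{0:1}_f=(f,\nabla f)$.

\paragraph{Query complexity.}
Let $\Cr d(\eps;\cO)$ be the least $Q$ for which some randomized adaptive algorithm, never making more than $Q$ calls to $\cO$, outputs an $\eps$-stationary point of each $f\in\mathcal F_d$ with probability at least $1/2$. Define $\mathcal C^d_{\det}$ in the same way for deterministic algorithms.

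\paragraph{Known bounds.}
The following results are used only in the corollaries.
\begin{enumerate}[label=(K\arabic*),leftmargin=*,itemsep=2pt]
\item For fixed $d$ and $\cO\in\{\cO^1,\cO^{1:p}\}$, we have $\mathcal C^d_{\det}(\eps;\cO)=\Theta(\eps^{-\nu/(\nu-1)})$. The lower bound is \cite[Theorem~4.1]{ZS26}. The upper bound is given by gradient descent for $p=1$ and by \cite[Theorem~5.2]{ZSS26} for $p\ge2$.
\item $\Cr1(\eps;\cO^1)=O(\eps^{-1})$ \cite[Theorem~5.1]{ZS26} and $\Cr2(\eps;\cO^1)=\widetilde O(\eps^{-2\nu/(2\nu-1)})$ \cite[Theorem~4.1]{ZSS26}.
\item For $\nu=2$, $\Cr3(\eps;\cO^{0:1})=\widetilde O(\eps^{-(\sqrt{13}-1)/2})$ and $\Cr4(\eps;\cO^{0:1})=\widetilde O(\eps^{-1.60448})$ \cite[Theorem~4]{OPW26}. That theorem bounds the expected cost at success probability $2/3$, and Markov's inequality converts it to our model.
\end{enumerate}

\section{Lower Bound for Randomized Derivative-Only Algorithms}
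\label{sec:lower}

For $d\ge3$ and $\nu>1$, let $\alpha_\star(d,\nu)$ be the positive root of
\begin{equation}\label{eq:root}
\frac{d-2}{d-1}\,(\nu-1)\,\alpha(\alpha-1)+2\alpha=d .
\end{equation}

\begin{theorem}[\bf Randomized derivative-only lower bound]\label{thm:main}
Let $d\ge3$, and let $\alpha>0$ satisfy $\alpha<\alpha_\star(d,\nu)$ and $\alpha\le\frac{\nu}{\nu-1}$. There is $c>0$, depending only on $d$, $\nu$ and $\alpha$, such that
\[
\Cr d(\eps;\cO^{1:p})\ge c\,\eps^{-\alpha}\qquad\text{for all }0<\eps\le c .
\]
\end{theorem}

The root always exceeds $1$. So in every dimension $d\ge3$ and for every smoothness, the theorem improves the $\Omega(\eps^{-1})$ bound inherited from~\cite{ZS26}.

\begin{corollary}[\bf Where randomness stops helping]
Let $d\ge3$ and $\cO\in\{\cO^1,\cO^{1:p}\}$. Then
\[
\Cr d(\eps;\cO)=\Theta\big(\eps^{-\frac\nu{\nu-1}}\big)\qquad\text{if}\quad\nu>\frac{d(d-1)}{(d-2)^2},
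\]
and $\Cr d(\eps;\cO)=\eps^{-\frac\nu{\nu-1}+o(1)}$ at equality. For $\nu\ge6$, randomization reduces the derivative-only complexity by a polynomial factor exactly in dimensions one and two.
\end{corollary}

\begin{proof}
At $\alpha=\frac\nu{\nu-1}$, the left side of~\eqref{eq:root} is $\frac{3d-4}{d-1}\cdot\frac\nu{\nu-1}$. This is less than $d$ exactly when $\nu>d(d-1)/(d-2)^2$, and equals $d$ at equality. Now apply Theorem~\ref{thm:main} and (K1). The threshold is at most $6$ for all $d\ge3$, and (K2) covers $d\le2$.
\end{proof}

\begin{corollary}[\bf Function values help]
For $\nu=2$, the ratio $\Cr d(\eps;\cO^1)/\Cr d(\eps;\cO^{0:1})$ is $\Omega(\eps^{-0.069})$ when $d=3$ and $\Omega(\eps^{-0.041})$ when $d=4$.
\end{corollary}

\begin{proof}
Compare $\alpha_\star(3,2)=(\sqrt{33}-3)/2$ and $\alpha_\star(4,2)=\sqrt7-1$ with (K3).
\end{proof}

\subsection{Hard Family}

We use units in which the target accuracy is a constant. The letter $C$ denotes constants depending only on $d$ and $p$. Two such constants, $C_0$ and $K$, are fixed at the start of Appendix~\ref{app:proofs}. Fix $\Phi\in C^\infty(\R)$ with $\Phi=0$ on $(-\infty,\frac13]$, $\Phi=1$ on $[\frac23,\infty)$, and $\Phi'>0$ in between. Set
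\[
\chi(t):=1-\Phi(t/3),\qquad R_\lambda(t):=\int_0^t\Phi(y/\lambda)\,dy,\qquad \Sigma(x):=x_1+\dots+x_d .
\]
Thus $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. A smooth function $f$ is \emph{$W$-tame} at $x$ if, for some $\lambda\in[1,W]$,
\[
\|\nabla^jf(x)\|\le K\lambda^{\nu-j}\qquad(1\le j\le p+1).
\]
It is \emph{$W$-regular} at $x$ if also $\|\nabla f(x)\|\ge1/K$. A uniform point of an interval or box always means a uniform \emph{integer} point. All our probability spaces are finite.

\paragraph{Blocks.}
A \emph{block} lives on a box $B=\prod_j[0,\ell_j]$ with integer sides. It has an \emph{axis} $i$, a \emph{width} $W\ge1$ and a \emph{jump} $J\ge0$. Write $x=(t,z)$ with $t=x_i$, and put
\[
H:=W^\nu,\qquad D:=J+\sum_j\ell_j,\qquad \bar u(x):=\Sigma(x)+J\,\Phi(t/\ell_i).
\]
We require $\min_j\ell_j\ge C_0W$ and $D\le H$. The block consists of a deterministic \emph{idle function} $u\in C^\infty(B)$, random \emph{active functions} $f^h\in C^\infty(B)$ indexed by a depth $h\in[H,3H-2D]$, and a random \emph{entrance} $(0,\zi)$ and \emph{exit} $(\ell_i,\zo)$. These satisfy four conditions, with parameters $s,\pi,P,\Lambda$.

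\begin{enumerate}[label=(B\arabic*),leftmargin=*,itemsep=2pt]
\item \textbf{Boundary values.} Near $\partial B$, we have $u=\bar u$ and $f^h=\bar u-(2\bar u+h)\psi$. Here $\psi=\chi(\|z-\zi\|/W)$ near the face $t=0$, $\psi=\chi(\|z-\zo\|/W)$ near the face $t=\ell_i$, and $\psi=0$ near the other faces. Each of $\zi,\zo$ is uniform on a box that has at least $s$ integer points per side and stays at least $3W$ from the edge of the face. The \emph{spread} $s$ is at most $\min_j\ell_j/4$.
\item \textbf{Regularity.} The functions $u$ and $f^h$ are $W$-regular at every point of $B$.
\item \textbf{Visibility.} For all $h$ and $x\in B$, $\Prob\big(\cO^{1:p}_{f^h}(x)\ne\cO^{1:p}_u(x)\big)\le\pi$.
\item \textbf{Checkpoints.} There are $\sigma$-fields $\cG_1,\dots,\cG_P$, each of which determines $\zi$ and is independent of $\zo$. For each $h$ there are $\cG_j$-measurable \emph{forecasts} $A_j(x)$ such that, for every $x\in B$ and every outcome,
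\[
\sum_{j=1}^P\Prob\big(\cO^{1:p}_{f^h}(x)\ne A_j(x)\,\big|\,\cG_j\big)\le\Lambda .
\]
\end{enumerate}
We build blocks with two operations. Hats mark the data of the new block.

\paragraph{Stacking.}
This operation arranges $m$ slots in series and puts $n$ copies of a block in each slot. A channel passes through one random copy per slot. Choose a new axis $k\ne i$ and positive integers $m,n_1,\dots,n_d$, and set
\[
n:=\prod_jn_j,\qquad L_j:=4n_j\ell_j,\qquad E:=J+8\sum_{j\ne k}L_j .
\]
The new box has sides $\hat\ell_k:=6mL_k$ and $\hat\ell_j:=4L_j$ for $j\ne k$. The new jump is $\hat J:=mE$. Let $G$ be the $4\ell_i$-periodic function with $G(y\ell_i)=J(\Phi(y-1)-\Phi(y-3))$ for $0\le y\le4$. For integers $r\ge0$, put
\[
g_{3r}:=rE,\qquad g_{3r+1}:=rE+G(x_i),\qquad g_{3r+2}:=(r+1)E-2\sum_{j\ne k}x_j .
\]
With $\Xi(x):=\prod_{j\ne k}\Phi(x_j/L_j)\,\Phi(4-x_j/L_j)$, define the background
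\[
U:=\Sigma+\Xi\sum_{\iota=1}^{3m}(g_\iota-g_{\iota-1})\,\Phi\Big(\frac{x_k}{L_k}-2\iota+1\Big)+(1-\Xi)\,\hat J\,\Phi\Big(\frac{x_k}{\hat\ell_k}\Big).
\]
Slot $r\in\{0,\dots,m-1\}$ is the slab $6rL_k\le x_k\le6(r+1)L_k$. Its \emph{copies} are the boxes $o+B$ with
\[
o_j=2L_j+(4v_j+1)\ell_j\quad(j\ne k),\qquad o_k=(6r+2)L_k+(4v_k+1)\ell_k,
\]
where $v_j\in\{0,\dots,n_j-1\}$ for all $j$. Put $c_o:=\Sigma(o)+rE$. Let $\hat u:=u(\cdot-o)+c_o$ on each copy, and $\hat u:=U$ elsewhere.

All of the following draws use independent randomness. Draw $z_0,\dots,z_m$ uniformly from $\prod_{j\ne k}[L_j,2L_j]$. In each slot, choose a uniform \emph{active} copy $o+B$ and a fresh sample of the old block for it. In slot $r$, a path starts at $x_k=6rL_k$ with remaining coordinates $z_r$, and moves parallel to the axes as follows.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Increase $x_k$ to a uniform value in $(6r+[\frac14,\frac34])L_k$.
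\item Increase the coordinates $j\ne k$ one at a time, in a fixed order. Coordinate $i$ goes to a uniform value in $o_i-[\frac14,\frac34]\ell_i$. The others go to those of the entrance of the active copy.
\item Increase $x_k$ and then $x_i$ to reach that entrance.
\item Resume at the exit of the active copy. Increase $x_i$ to a uniform value in $o_i+[\frac54,\frac74]\ell_i$, and then $x_k$ to a uniform value in $(6r+4+[\frac14,\frac34])L_k$.
\item Decrease the coordinates $j\ne k$ one at a time to $z_{r+1}$. Then increase $x_k$ to $6(r+1)L_k$.
\end{enumerate}
Round each corner with a fixed model curve scaled by $W$. Call the union of the resulting curves $\Gamma$, and let $\psi:=\chi(\operatorname{dist}(\cdot,\Gamma)/W)$. The new entrance and exit are given by $z_0$ and $z_m$, and
\[
\hat f^h:=\begin{cases}f^{h+2c_o}(\cdot-o)+c_o&\text{on each active copy }o+B,\\ \hat u-(2\hat u+h)\psi&\text{elsewhere.}\end{cases}
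\]

\paragraph{Sinking.}
This operation raises the width to $\hat W$, which allows greater depths. It lowers the old block by a constant behind a randomly shifted wall. Put
\[
\ell:=\max_j\ell_j,\qquad M:=8d^2\ell,\qquad \kappa:=\frac1{2d},\qquad c:=5dM,\qquad \hat B:=[-5M,5M]^d .
\]
The axis and the jump do not change. With $\Xi:=\chi(\|z\|/(2M))$, let $\hat u:=u+c$ on $B$ and
\[
\hat u:=\Sigma+c+J\Big[\Xi\,\Phi\Big(\frac t{\ell_i}\Big)+(1-\Xi)\,\Phi\Big(\frac{t+5M}{10M}\Big)\Big]\quad\text{on }\hat B\setminus B .
\]
We prolong the channel and widen it near both ends. Set $w(t):=W+(\hat W-W)\Phi(|t|/M-3)$. Off $B$, let $\psi:=\chi(\|z-\zi\|/w(t))$ for $t\le0$, $\psi:=\chi(\|z-\zo\|/w(t))$ for $t\ge\ell_i$, and $\psi:=0$ otherwise. Draw an independent uniform shift $\omega\in\{1,\dots,\ell\}$ and define
\begin{gather*}
\Psi_0:=\chi\Big(\frac{\|z-\zi\|-\kappa R_{\hat W}(t+M+\omega)}{\hat W}\Big),\qquad
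\zeta:=1-\Phi\Big(\frac{t-M-\omega}{\hat W}\Big),\\
\Psi:=\zeta\,\Psi_0+(1-\zeta)\,\chi\big(\|z-\zo\|/\hat W\big).
\end{gather*}
So $\Psi$ is the smoothed indicator of a cone with a flat lid. One tube enters the cone at its apex, and another leaves through the lid at $\zo$. Let
\[
\hat f^h:=\begin{cases}f^{H+2c}+c-(h-H)&\text{on }B,\\ \hat u-(h-H)\Psi-(2\hat u+H)\psi&\text{on }\hat B\setminus B,\end{cases}
\]
where $H=W^\nu$ refers to the old width. Finally, translate the lowest corner of $\hat B$ to the origin.

\subsection{Properties and Proof Sketch}

The next four lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[\bf Stacking]\label{lem:stack}
If $\hat D\le H$, stacking yields a block of width $W$ with
\[
\hat s=\min_jL_j,\qquad \hat P=mP,\qquad \hat\pi=\max\Big\{\frac\pi n,\;C\Big(\frac Ws\Big)^{d-1}\Big\},\qquad \hat\Lambda=\Lambda+\hat P\hat\pi .
\]
\end{lemma}

\begin{lemma}[\bf Sinking]\label{lem:sink}
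If $\hat W\ge3W$, $\min_j\ell_j\ge C_0\hat W$ and $\hat D\le H$, sinking yields a block of width $\hat W$ with
\[
\hat s=s,\qquad \hat P=P,\qquad \hat\pi=\max\Big\{\pi,\;C\,\frac{\hat W}s\Big\},\qquad \hat\Lambda=\Lambda+CP\Big(\frac{\hat W}s\Big)^{d-1}.
\]
\end{lemma}

The bound on $\hat\pi$ in Lemma~\ref{lem:sink} is where we use the absence of function values. With them, the visibility would be $1$.

\begin{lemma}[\bf Recursion]\label{lem:rec}
Let $\alpha$ be as in Theorem~\ref{thm:main} and $\tau:=\alpha(\nu-1)/\nu$. There are an integer $b\ge8$ and $c_0>0$ with the following property. For every large integer $N$ and $X=X_N:=b^{dN/\tau}$, some block has
\[
W=X^{1/\nu},\qquad P\ge c_0X^\tau,\qquad \Lambda\le2,\qquad P(W/s)^{d-1}\le1 .
\]
\end{lemma}

\begin{lemma}[\bf From blocks to queries]\label{lem:query}
If some block satisfies $P(W/s)^{d-1}\le1$, then for $0<\eps\le W^{1-\nu}/(4K^2)$,
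\[
\Cr d(\eps;\cO^{1:p})\ge\frac P{8(\Lambda+C)}-1 .
\]
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
We illustrate the recursion at $d=3$ and $\nu=6$, ignoring small losses. Start with a block that has $X$ checkpoints, jump $X$, width $X^{1/6}$ and sides $X^{5/6}$. Sink it to width $X^{1/3}$. A query then finds the exit with probability $X^{-1}$, and the wall with probability $X^{-1/2}$. A cube of side $X$ holds $X^{1/2}$ copies, so a query in that cube detects the active copy with probability $X^{-1}$.

Next, stack repeatedly with rotating axes until the channel visits $X$ such cubes. Keeping the visibility at $1/P$ takes $X^2$ cubes in total, and they fill a cube of side $X^{5/3}$. This is the starting configuration with $X^2$ in place of $X$. The number of checkpoints thus stays proportional to the jump, and Lemma~\ref{lem:query} turns checkpoints into queries. Appendix~\ref{app:main} completes the proof.
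\end{proof}

\section{Conclusion}

For $\nu\ge6$, randomness improves the exponent of derivative-only algorithms in dimensions one and two and in no other. For Lipschitz gradients, removing function values costs randomized algorithms a polynomial factor in dimensions three and four.

We do not determine the transition for $\nu<6$. For $3\le\nu<6$, it occurs at dimension three or four. When $\alpha_\star<\nu/(\nu-1)$, we have no matching algorithm and do not claim that $\alpha_\star$ is the optimal exponent. Our construction also gives nothing new in the plane.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{CDHS20}
\bibitem[Aar06]{Aar06} S.~Aaronson. Lower bounds for local search by quantum arguments. \emph{SIAM Journal on Computing}, 35(4):804--824, 2006.
\bibitem[BM20]{BM20} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. In \emph{Conference on Learning Theory}, pages 940--960, 2020.
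\bibitem[CBS23]{CBS23} S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. In \emph{Algorithmic Learning Theory}, pages 358--374, 2023.
\bibitem[CDHS20]{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem[OPW26]{OPW26} W.~Ou, A.~Paudice, and X.~Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem[Vav93]{Vav93} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 3(1):60--80, 1993.
\bibitem[ZLS26]{ZLS26} H.~Zhou, C.~Liu, and T.~Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\bibitem[ZS26]{ZS26} H.~Zhou and T.~Suzuki. On the complexity of finding stationary points of $p$-th order H\"older smooth functions in one dimension. arXiv:2610.16295.
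\bibitem[ZSS26]{ZSS26} H.~Zhou, M.~Sugiyama, and T.~Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791.
\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:lower}}
\label{app:proofs}

The model corner is a smooth convex plane curve of curvature at most $1/4$. It agrees with two perpendicular rays outside a disc of radius $C_1$ around their common endpoint. Its distance function in $\R^d$ is smooth at distances in $(0,3]$. Set $C_0:=100(C_1+3+\|\Phi'\|_\infty)$, and let $c_\chi>0$ be the minimum of $|\chi'|$ on $\{\frac14\le\chi\le\frac34\}$.

Inside a copy of an old block, both operations only add a constant. Outside the copies, the estimates below do not involve $K$. We fix $K\ge1$ large enough for these finitely many estimates, so it does not grow with the number of operations. Derivative bounds are stated for orders $1\le j\le p+1$.

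\subsection{Proof of Lemma~\ref{lem:stack}}

\paragraph{Boundary values.}
On $\hat B$ we have $0=g_0\le g_1\le\dots\le g_{3m}=\hat J$. At any point, at most one step in the sum defining $U$ is in transition. Every cutoff varies on a scale of at least $W$. Hence
\begin{equation}\label{eq:U}
0\le U\le\hat D\le H,\qquad \partial_kU\ge1,\qquad \|\nabla^jU\|\le CHW^{-j}.
\end{equation}
Near $\partial\hat B$ we have $U=\Sigma+\hat J\Phi(x_k/\hat\ell_k)$, as required. Moreover,
\begin{equation}\label{eq:layer}
U=\Sigma+g_\iota\quad\text{if }\ 2\iota-\tfrac13\le \frac{x_k}{L_k}\le2\iota+\tfrac43\ \text{ and }\ \tfrac23\le \frac{x_j}{L_j}\le\tfrac{10}3\ \text{ for all }j\ne k .
\end{equation}
Taking $\iota=3r+1$ shows that $U=\bar u(\cdot-o)+c_o$ near each copy. Also $0\le c_o\le\hat D-D$, so $h+2c_o\in[H,3H-2D]$ whenever $h\in[H,3H-2\hat D]$.

Let $\ell_0:=\min_j\ell_j$. Every segment of the path has length at least $\ell_0/4$. We claim that non-consecutive segments are at least $\ell_0/4$ apart. Along one component of $\Gamma$, the coordinate $x_k$ never decreases, and between two $x_k$-segments every other coordinate moves at most once. This proves the claim within a component. At an active copy, the last two incoming segments have $x_i\le o_i$ and the first two outgoing ones have $x_i\ge o_i+\ell_i$. All other pairs from different components are separated in $x_k$.

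The path stays at least $\ell_0/4$ from the copies, except for the segments that meet an entrance or exit, and these meet the face perpendicularly. So $\psi$ vanishes on idle copies, has the form required by (B1) at all faces, and satisfies $\|\nabla^j\psi\|\le CW^{-j}$ off the copies. The identity
\[
\bar u-(2\bar u+h+2c_o)\psi+c_o=(\bar u+c_o)-\big(2(\bar u+c_o)+h\big)\psi
\]
shows that the pieces of $\hat f^h$ glue smoothly. This proves (B1).

\paragraph{Regularity.}
On the copies, regularity is inherited. Elsewhere, \eqref{eq:U} shows that $\hat u$ and $\hat f^h$ are tame with $\lambda=W$, and that $\|\nabla U\|\ge1$. It remains to bound
\[
\nabla\hat f^h=(1-2\psi)\nabla U-(2U+h)\nabla\psi
\]
from below on the support of $\psi$.

Within distance $\ell_0/20$ of a segment with direction $e$, we have $\partial_eU\ge1$. For $e=e_k$ this is~\eqref{eq:U}. For the other segments it follows from~\eqref{eq:layer}: the function $g_\iota$ is locally constant along those of steps 2--4, and $\partial_jU=-1$ for $j\ne k$ along those of step~5. Let $\xi$ be the unit tangent of $\Gamma$ at the point nearest to $x$. At a rounded corner, $\xi$ is a nonnegative combination of the two adjacent directions. So in all cases $\partial_\xi U(x)\ge1$ and $\partial_\xi\psi(x)=0$, which gives $\|\nabla\hat f^h\|\ge|1-2\psi|$. If $|1-2\psi|\le\delta\le\frac12$, we use instead
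\[
\|\nabla\hat f^h\|\ge(c_\chi-C\delta)H/W\ge c_\chi/2,
\]
valid for a small constant $\delta$. This proves (B2).

\paragraph{Visibility.}
A given copy is active with probability $1/n$. So at a point of a copy, the replies of $\hat f^h$ and $\hat u$ differ with probability at most $\pi/n$. At any other point $x$, they differ only if $x$ is within $CW$ of one of $O(d)$ segments, namely those of its own and the adjacent slots.

Condition on which copies are active. The $d-1$ fixed coordinates of each segment are then independent, and each is uniform on at least $s$ integers. Indeed, each is a coordinate of some $z_r$, a value drawn in steps 1--4, or a coordinate of an entrance or exit, and no segment uses both an entrance and an exit. So $x$ is near the segment with probability at most $C(W/s)^{d-1}$. This proves (B3).

\paragraph{Checkpoints.}
For each slot $r$ and $j\le P$, let $\hat\cG_{r,j}$ record all draws of the earlier slots, the point $z_r$, the active copy of slot $r$, the draws in its steps 1--2, and the field $\cG_j$ of its sample. This field determines $z_0$ and is independent of $z_m$. It also determines the earlier active copies, and $\Gamma$ up to the entrance of the current one.

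On the current copy, use the old forecast for depth $h+2c_o$. On earlier active copies, and at other points within $2W$ of the determined part of $\Gamma$, use the true reply. Everywhere else, use the reply of $\hat u$.

The exit of the current copy is independent of $\hat\cG_{r,j}$, and all later draws are fresh. So the argument for (B3) applies conditionally, and off the current copy the forecast fails with conditional probability at most $\hat\pi$. A point lies in at most one active copy. The sum in (B4) is therefore at most $\Lambda+mP\hat\pi$. \qed

\subsection{Proof of Lemma~\ref{lem:sink}}

\paragraph{Boundary values.}
Since $c+D\le\hat D\le H$, the depth $H+2c$ is allowed for the old block. For $t\ge-\hat W$,
\[
\kappa R_{\hat W}(t+M+\omega)\ge\kappa M/2=2d\ell .
\]
Thus $\Psi=1$ near $B$, and
\begin{equation}\label{eq:inside}
\Psi_0=1\quad\text{whenever }t\ge0\text{ and }\|z-\zo\|\le3\hat W .
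\end{equation}
By (B1) for the old block, the pieces of $\hat u$ and $\hat f^h$ glue smoothly. Both $\Psi$ and $\psi$ vanish for $\|z\|\ge M$, so $\Xi=1$ near their supports. Near the faces $t=\pm5M$ we have $w=\hat W$ and $\Psi=\psi$, so $\hat f^h=\hat u-(2\hat u+h)\psi$. This proves (B1).

\paragraph{Tameness.}
On $B$, regularity is inherited. Off $B$, using $\hat W\le\hat D\le H$, we have
\[
0\le\hat u\le H,\quad \partial_t\hat u\ge1,\quad \|\nabla^j\hat u\|\le CH\hat W^{-j},\quad \|\nabla^j\Psi\|\le C\hat W^{-j},\quad \|\nabla^j\psi\|\le Cw^{-j}.
\]
The last bound uses $|w^{(j)}|\le C\hat WM^{-j}\le Cw^{1-j}$. In particular $\hat u$ is regular. Since $0\le h-H\le3\hat W^\nu$, the function $\hat f^h$ is tame with $\lambda=\hat W$ off the support of $\psi$. On that support take $\lambda=w(t)$. This works because $H\le w^\nu$, and because $\Psi$ is locally equal to $1$ there unless $2w\ge\hat W$.

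\paragraph{Gradient bound.}
Off the supports of $\Psi$ and $\psi$, we have $\partial_t\hat f^h\ge1$. The remaining points outside $B$ fall into two cases.

\emph{Case 1: $t\le0$, or $t\ge M+\omega+\hat W$, or $x\in\operatorname{supp}\psi$.}
Here $\nabla\hat u=\mathbf 1:=(1,\dots,1)$. Near $x$, both $\Psi$ and $\psi$ depend only on $t$ and on the distance $\varrho$ to one line, either $z=\zi$ or $z=\zo$. (For $0<t<M+\omega+\hat W$, this holds because $w=W$, so that $\Psi=1$ near $\operatorname{supp}\psi$.) Both functions are nonincreasing in $\varrho$. Since $0\le R_{\hat W}'\le1$ and $|w'|\le\kappa/2$, both satisfy $|\partial_t\,\cdot\,|\le\kappa|\partial_\varrho\,\cdot\,|$. Let $e_\varrho$ be the outward radial unit vector, chosen arbitrarily on the line. Then
\[
\nabla\hat f^h=(1-2\psi)\mathbf 1+Se_\varrho+S'e_i,\qquad S:=(h-H)|\partial_\varrho\Psi|+(2\hat u+H)|\partial_\varrho\psi|,\qquad |S'|\le\kappa S .
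\]
Pair this with $e_\varrho-\langle\mathbf 1,e_\varrho\rangle e_i$, which is orthogonal to $\mathbf 1$ and has length at most $\sqrt d$, and also with $e_i$. We get
\[
\|\nabla\hat f^h\|\ge\max\Big\{\frac S{2\sqrt d},\ |1-2\psi|-\kappa S\Big\}.
\]
If $\frac14\le\psi\le\frac34$, then $S\ge c_\chi H/\hat W\ge c_\chi$. Otherwise $|1-2\psi|\ge\frac12$. Either way the maximum is at least a positive constant.

\emph{Case 2: $0<t<M+\omega+\hat W$ and $x\notin\operatorname{supp}\psi$.}
Near $x$ we have $\hat f^h=\hat u-(h-H)\Psi$. If $\|z-\zo\|<3\hat W$, then \eqref{eq:inside} gives $\partial_t\Psi\le0$, so $\partial_t\hat f^h\ge1$. Otherwise $\Psi=\zeta\Psi_0$ near $x$. Take $\xi:=e_i+\kappa e_\varrho$, with $e_\varrho$ pointing away from the line $z=\zi$. Then $\partial_\xi\Psi_0=0$ and $\partial_\xi\zeta\le0$, so
\[
\partial_\xi\hat f^h\ge\partial_\xi\hat u\ge1-\kappa\sqrt d\ge\tfrac12 .
\]
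This proves (B2).

\paragraph{Visibility.}
The oracle ignores additive constants, so on $B$ the replies of $\hat f^h$ and $\hat u$ differ with probability at most $\pi$. At a point $x\notin B$, the difference $\hat f^h-\hat u$ is locally constant unless one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $z$ is within $3\hat W$ of $\zi$ or $\zo$;
\item $0\le t-M-\omega\le\hat W$;
\item $\|z-\zi\|>3\hat W$ and $\hat W\le\|z-\zi\|-\kappa R_{\hat W}(t+M+\omega)\le2\hat W$.
\end{enumerate}
Event (i) has probability at most $C\hat W/s$. In (iii), the argument of $R_{\hat W}$ must exceed $\hat W$, and there $R_{\hat W}$ has slope $1$. So, given $\zi$, each of (ii) and (iii) holds for at most $C\hat W$ of the $\ell\ge s$ values of $\omega$. This proves (B3).

\paragraph{Checkpoints.}
Add $\omega$ to each $\cG_j$. On $B$, keep the old forecast for depth $H+2c$. Off $B$, forecast with the formula for $\hat f^h$, deleting the terms that involve $\zo$. This forecast is correct unless $\|z-\zo\|\le2\hat W$, which has conditional probability at most $C(\hat W/s)^{d-1}$. Summing over $j$ gives (B4). \qed

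\subsection{Proof of Lemma~\ref{lem:rec}}

\paragraph{Exponents.}
Note that $\tau\le1$. Choose $\theta\in(\tau,2\tau]$ such that $a:=\theta\nu/(\nu-1)<\alpha_\star$, and put
\[
\mu:=\frac{d-2}{d(d-1)},\qquad q:=1+\mu\nu\theta,\qquad \rho:=\frac1\nu+\frac{2\theta}d,\qquad \sigma:=\rho+\mu\theta .
\]
Substitution gives
\begin{equation}\label{eq:exps}
\rho-\frac q\nu=\frac\theta{d-1},\qquad \frac\theta{d-1}+d(\sigma-\rho)=\theta,\qquad \sigma+\frac{2\theta}d(q-1)=q\rho,
\end{equation}
and, since $0<a<\alpha_\star$,
\begin{equation}\label{eq:slack}
\sigma+\theta(q-1)-q=\frac{\nu-1}{d\nu}\Big(\frac{d-2}{d-1}(\nu-1)a(a-1)+2a-d\Big)<0 .
\end{equation}
Together with the last identity in~\eqref{eq:exps}, this gives $\rho<1$. Because $d\ge3$ and $\theta>\tau$, we can fix an integer $b\ge8$ with
\[
\gamma:=48\cdot16^{d-1}b^2\le\min\big\{(b/2)^d,\ b^{1+\theta/\tau}\big\}.
\]
Implicit constants below may depend on $d,\nu,\tau,\theta,b$. Say that a block has \emph{scale $X$} if
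\[
W=X^{1/\nu},\qquad X^\rho\le\ell_j\le48X^\rho\ \text{ for all }j,\qquad s\ge X^\rho,\qquad P\le X^\tau,\qquad \pi\le X^{-\tau}.
\]

\paragraph{Initial block.}
Let $X$ be large and $\ell:=\lceil X^\rho\rceil$. On $[0,\ell]^d$, take $J=0$ and $u=\Sigma$. Draw $\zi=\zo$ uniformly from $[\ell/4,3\ell/4]^{d-1}$ and let $f^h:=\Sigma-(2\Sigma+h)\chi(\|z-\zi\|/W)$. The regularity argument of Lemma~\ref{lem:stack} applies to this straight channel. So this is a block with $s=\ell/4$, $P=0$ and $\pi=C(W/\ell)^{d-1}$.

Stack it once with $m=n_1=\dots=n_d=1$. The entrance and exit are now independent, so we may add the single checkpoint generated by $\zi$, with any forecast. Since $(W/\ell)^{d-1}\le X^{-\theta}$, we obtain a block of scale $X$ with $P=1$, $\Lambda=1$ and $J=O(X^\rho)$.

\paragraph{One level.}
Let $N=\lfloor N_+/q\rfloor$ be large, and put $X:=X_N$ and $Y:=X_{N_+}$, so that $Y\asymp X^q$. Given a block of scale $X$ with $J\le X/2$, we construct one of scale $Y$ with
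\begin{equation}\label{eq:level}
\frac{P_+}{Y^\tau}=\frac P{X^\tau},\qquad \frac{J_+}Y\le\frac JX+O(X^{-\eta}),\qquad \Lambda_+\le\Lambda+O(X^{-\eta}),
\end{equation}
for a fixed $\eta>0$. We check the hypothesis of Lemma~\ref{lem:stack} at the end.

\emph{Step 1.} Sink to width $\hat W:=Y^{1/\nu}$. Lemma~\ref{lem:sink} applies because $q>1$, $\rho>q/\nu$ and $\hat D=J+O(X^\rho)\le X$. By~\eqref{eq:exps}, $\hat W/s=O(X^{-\theta/(d-1)})$. Since $\tau\ge\theta/(d-1)$, the visibility becomes $O(X^{-\theta/(d-1)})$. The parameter $\Lambda$ grows by $O(X^{\tau-\theta})$.

\emph{Step 2.} Stack with $m=1$ and $n_j=\lceil X^{\sigma-\rho}\rceil$ for all $j$. The sides and the spread become $\asymp X^\sigma$, and the jump grows by $O(X^\sigma)$. By the second identity in~\eqref{eq:exps}, the visibility becomes $O(X^{-\theta})$. Again $\Lambda$ grows by $O(X^{\tau-\theta})$.

\emph{Step 3.} Stack $T:=d(N_+-N)$ times, moving the axis $k$ cyclically through the $d$ coordinates. Each time use $m=b$, $n_k=2b$, and $n_j=1$ for $j\ne k$. This multiplies $P$ by $b^T=(Y/X)^\tau$.

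One such stacking multiplies side $k$ by $48b^2$ and the other sides by $16$. So after $r$ of them, all sides and the spread are $\asymp X^\sigma\gamma^{r/d}$, uniformly in $r$. Since $\sigma>\rho$ and $\gamma^{(d-1)/d}\ge b^{4/3}\ge2b$, at that stage
\[
(\hat W/s)^{d-1}=O\big(X^{-\theta}(2b)^{-r}\big).
\]
By Lemma~\ref{lem:stack} and induction on $r$, the visibility obeys a bound of the same form, with a constant independent of $r$. The $r$-th stacking therefore adds $O(X^{\tau-\theta}2^{-r})$ to $\Lambda$.

The jumps satisfy $J_r=b\big(J_{r-1}+O(X^\sigma\gamma^{r/d})\big)$. As $\gamma^{1/d}\le b/2$, this gives $J_T\le b^T(J+O(X^\sigma))$. By the choice of $b$ and the last identity in~\eqref{eq:exps}, the final sides are
\[
O\big(X^\sigma(Y/X)^{(\tau+\theta)/d}\big)=o(Y^\rho).
\]

\emph{Step 4.} Stack with $m=1$ and $n_j=\lceil Y^\rho/\ell_j\rceil$, where $\ell_j$ are the current sides. Then $4Y^\rho\le L_j\le8Y^\rho$, so the sides and the spread are as required for scale $Y$. The visibility is
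\[
O\big(X^{-\theta}(2b)^{-T}\big)\le O(X^{\tau-\theta})\,Y^{-\tau}\le Y^{-\tau},
\]
and $\Lambda$ grows by $O(X^{\tau-\theta})$. Finally, since $\tau\le1$,
\[
\frac{J_+}Y\le\frac{(Y/X)^\tau\big(J+O(X^\sigma)\big)+O(Y^\rho)}Y\le\frac JX+O\big(X^{\sigma+\tau(q-1)-q}\big)+O(Y^{\rho-1}).
\]
Both exponents are negative, by~\eqref{eq:slack} and $\rho<1$. This proves~\eqref{eq:level}. It also gives $D_+=J_++O(Y^\rho)\le Y$ for large $X$. Stacking only increases $D$, so Lemma~\ref{lem:stack} applied at every step.

\paragraph{Iteration.}
Fix a large $N_0$ and let $N\ge N_0$. Apply the map $N'\mapsto\lfloor N'/q\rfloor$ repeatedly to $N$, and stop at the last value that is at least $N_0$. This value is at most $qN_0$. Build the initial block at that scale, and apply the level construction back up to $X_N$.

The scales grow at least geometrically, so the errors in~\eqref{eq:level} sum to $O(X_{N_0}^{-\eta})$. For large $N_0$ we therefore have $J\le X/2$ and $\Lambda\le2$ at every level. The ratio $P/X^\tau$ never changes, so it is at least $c_0:=b^{-dqN_0}$. Lastly, a block of scale $X$ has $P(W/s)^{d-1}\le X^{\tau-2\theta(d-1)/d}\le1$. \qed

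\subsection{Proof of Lemma~\ref{lem:query}}

\paragraph{Extension to $\R^d$.}
Write $\varrho:=\|z-\zi\|$. Off $B$, prolong the entrance channel backwards and cap the exit channel:
\[
\psi:=\begin{cases}\chi(\varrho/W),&t\le0,\\ \chi(\|z-\zo\|/W)\,\chi((t-\ell_i)/W),&t\ge\ell_i,\\ 0,&\text{otherwise.}\end{cases}
\]
The \emph{cap} is the set $Z:=\{\ell_i<t\le\ell_i+2W,\ \|z-\zo\|\le2W\}$. Let $\phi(y):=H+2\int_0^y\Phi(2+8y'/H)\,dy'$. Then $\phi\ge H/2$, $0\le\phi'\le2$, and $\phi(y)=2y+H$ for $y\ge-H/8$. Define $F:=f^H$ on $B$, and
\begin{equation}\label{eq:F}
F:=-\bar u-H+(1-\psi)\,\phi(\bar u)+R_H\big(\sqrt{\varrho^2+W^2}-32\bar u-3H\big)\quad\text{off }B .
\end{equation}
On $B\cup Z$ we have $\bar u\ge0$ and $\varrho\le H$. Near this set, \eqref{eq:F} reduces to $\bar u-(2\bar u+H)\psi$. Hence $F$ is smooth and $F(0)=0$.

On the support of $\psi$ we have $\bar u\le3H$. Also $|\phi^{(j)}|,|R_H^{(j)}|\le CH^{1-j}$ and $\|\nabla^j\bar u\|\le CHW^{-j}$. By the chain rule, $F$ is tame off $B$ with $\lambda=W$. Off $B$ we also have $F\ge-4H$ on the support of $\psi$, and $F\ge-H$ elsewhere. Since $F$ has no critical point in $B$, its minimum over $B$ is attained on $\partial B$. So $F\ge-4H$ everywhere.

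\paragraph{Localization of stationary points.}
Let $x\notin B\cup Z$, and use $(\bar u,z)$ as coordinates. Since $\partial_t\bar u\ge1$ and $\nabla_z\bar u=\mathbf 1$, the coordinate vector fields have bounded length. Near $x$, $\psi$ depends only on $\varrho$, and
\[
\partial_{\bar u}F=-1+(1-\psi)\phi'-32R_H',\qquad \partial_\varrho F=\phi\,|\partial_\varrho\psi|+\frac{\varrho}{\sqrt{\varrho^2+W^2}}\,R_H' .
\]
There are four cases.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $\psi\ge\frac34$, then $\partial_{\bar u}F\le-\frac12$.
\item If $\frac14\le\psi\le\frac34$, then $\partial_\varrho F\ge c_\chi/2$.
\item If $\psi\le\frac14$ and $R_H'\le\frac1{128}$, then $\bar u>-H/8$. So $\phi'=2$ and $\partial_{\bar u}F\ge\frac14$.
\item If $\psi\le\frac14$ and $R_H'>\frac1{128}$, then $\varrho\ge W$. Indeed, $\varrho<W$ would force $\bar u<0$, hence $t<0$ and $\psi=1$. So $\partial_\varrho F\ge\frac1{256}$.
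\end{itemize}
Together with (B2), this gives $\|\nabla F\|\ge1/K$ everywhere outside $Z$.

\paragraph{Rescaling.}
Let $f(x):=F(Wx)/(4KH)$. Then $f(0)-\inf f\le1$. By tameness, at each point there is $\delta\in(0,1]$ with $\|\nabla^jf\|\le\frac14\delta^{\nu-j}$ for $1\le j\le p+1$. For $r<p$, both $\nabla^rf$ and its derivative are thus bounded by $\frac14$. This implies the H\"older condition at order $r$ for any exponent in $(0,1]$.

For $r=p$, write $\beta:=\beta_p$ and $V:=\nabla^pf$. The map $\|V\|^{1/\beta-1}V$ has derivative of operator norm at most
\[
\beta^{-1}\|V\|^{1/\beta-1}\|\nabla V\|\le\beta^{-1}4^{-1/\beta}\,\delta^{1-\beta}\delta^{\beta-1}=\beta^{-1}4^{-1/\beta}.
\]
We recover $V$ by composing with $y\mapsto\|y\|^{\beta-1}y$, which is $\beta$-H\"older with constant at most $2$. So $V$ has $\beta$-H\"older constant at most $\beta^{-\beta}/2\le1$, and $f\in\mathcal F_d$.

If $x$ is $\eps$-stationary for $f$, then $\|\nabla F(Wx)\|<1/K$. It therefore suffices to bound the cost of finding such a point of $F$.

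\paragraph{Query counting.}
Extend each forecast $A_j$ off $B$ by using~\eqref{eq:F} with the cap deleted from $\psi$. This function depends only on $\zi$, and the forecast is correct off $B\cup Z$. Put $p_j(x):=\Prob(\cO^{1:p}_F(x)\ne A_j(x)\mid\cG_j)$. For every $x\in\R^d$ and every outcome,
\begin{equation}\label{eq:leak}
\sum_{j=1}^Pp_j(x)\le\Lambda+CP(W/s)^{d-1}\le\Lambda+C .
\end{equation}
On $Z$, every forecast gives the gradient $\nabla\bar u$, whose norm is at least $1$. So all forecasts fail at any point where $\|\nabla F\|<1/K$.

Consider a correct algorithm with budget $Q$. Fix a seed for which it succeeds with probability at least $1/2$ over $F$. Pad each run to exactly $Q$ queries $y_1,\dots,y_Q$, and let $y_{Q+1}$ be the output. For a fixed $j$, let $T$ be the first index $r$ at which $A_j$ fails at $y_r$, with $T=\infty$ if there is none. Success implies $T<\infty$.

Condition on an atom of $\cG_j$. On the event $\{T\ge r\}$, all earlier replies equal their forecasts. So $y_r$ is a fixed point $\bar y_r$ on this event, and $\Prob(T=r\mid\cG_j)\le p_j(\bar y_r)$. It follows that
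\[
\mathbb E\Big[\sum_{r=1}^{Q+1}p_j(y_r)\,\Big|\,\cG_j\Big]\ge\sum_{r=1}^{Q+1}\Prob(T=r\mid\cG_j)\,\Prob(T\ge r\mid\cG_j)\ge\frac12\,\Prob(T<\infty\mid\cG_j)^2 .
\]
By Jensen's inequality, the right side has expectation at least $1/8$. Summing over $j$ and using~\eqref{eq:leak} gives $(Q+1)(\Lambda+C)\ge P/8$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For small $\eps$, let $N$ be the largest integer with $\eps\le X_N^{-(\nu-1)/\nu}/(4K^2)$. The ratio $X_{N+1}/X_N$ is constant, so $X_N\asymp\eps^{-\nu/(\nu-1)}$ and $X_N^\tau\asymp\eps^{-\alpha}$. Applying Lemma~\ref{lem:query} to the block of Lemma~\ref{lem:rec} gives
\[
\Cr d(\eps;\cO^{1:p})\ge\frac{c_0X_N^\tau}{8(2+C)}-1\ge c\,\eps^{-\alpha}
\]
for all $\eps\le c$, once $c>0$ is small enough. \qed

\end{document}
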